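# The Approximation Threshold of k-Median for Metric and Non-Metric Distance Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the $k$-median problem with a given set of candidate centers can be approximated in time $f(k)N^{O(1)}$, where $N$ is the input length. The result covers every family of dissimilarity measures for which a sample of constant size yields a constant factor approximation of the 1-median. The factor may be arbitrarily large, and neither symmetry nor a triangle inequality is assumed. The answer is $1+(\rho-1)/e$, where $\rho$ is the supremum of the ratios at which the family shatters arbitrarily large sets. We give an algorithm that comes arbitrarily close to this value, and we show that under Gap-ETH no smaller ratio is possible in time $f(k)N^{o(k)}$. For metrics and their powers, $\rho$ equals the best ratio that sampling achieves for the 1-median. For these measures the sampling property of Ackermann, Blömer and Sohler, taken relative to every candidate set, is therefore necessary as well as sufficient for an approximation scheme. The formula also gives new tight bounds, for example $1+(\sqrt2-1)/e$ for $k$-median and $1+1/e$ for $k$-means in spaces of nonpositive curvature.

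## 1 Introduction

The quality of a clustering is judged by a dissimilarity measure, and the application dictates which measure is used. The theory of approximation algorithms has mostly treated one kind of measure at a time. When the number $k$ of clusters is a parameter, two extremes are well understood. Euclidean and doubling spaces have approximation schemes. In general metric spaces the best ratio for $k$-median is $1+2/e$.

Ackermann, Blömer and Sohler [2] showed that an approximation scheme does not have to rest on geometry. It is enough that a small random sample determines an almost optimal single center. They closed their paper by asking for conditions on a dissimilarity measure that are both necessary and sufficient for a $(1+\epsilon)$-approximation.

We study this question for the version of the problem in which the candidate centers are part of the input. We assume only that sampling finds a single center within *some* constant factor of the best one. Under this assumption we give a necessary and sufficient condition. When the condition fails, we determine the optimal approximation ratio.

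### 1.1 Related work.

The algorithm analyzed in [2] is due to Kumar, Sabharwal and Sen [22]. Jaiswal, Kumar and Sen [18] gave a variant based on distance-weighted sampling. Buchin, Driemel and Rohde [11] showed that $\beta$-approximate candidates for single centers lead to a $(\beta+\epsilon)$-approximation for $k$ centers.

Several sufficient conditions for approximation schemes with candidate centers are known. Euclidean spaces are covered by [14]. Abbasi et al. [1] treat metrics of bounded scatter dimension, which include minor-free metrics [9]. See also [15] for metrics that exclude fat minors. For maximum coverage, bounded VC dimension suffices [5]. These conditions say nothing about the ratio that can be reached when they fail.

The closest algorithmic work is by Cohen-Addad, Gupta, Kumar, Lee and Li [13]. For the family of all metrics they obtain $1+2/e+\epsilon$ for $k$-median and $1+8/e+\epsilon$ for $k$-means in time $f(k,\epsilon)N^{O(1)}$. They prove these ratios optimal under the Gap Exponential Time Hypothesis (Gap-ETH), using a reduction of Guha and Khuller [17]. Manurangsi [24] strengthened the bound on the running time. A recent preprint [26] obtains $1+2/e+\epsilon$ for metric $k$-median in polynomial time.

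Our parameter $\rho$ comes from a multiplicative form of fat shattering [19]. To use it without losing a constant factor we rely on partial concept classes, developed by Long [23] and by Alon, Hanneke, Holzman and Moran [4]. Aiyer et al. [3] used such classes to prove uniform convergence at the optimal additive scale. Lemmas 2.2 and 2.3 adapt these arguments.

### 1.2 The generalized k-median problem with candidate centers.

A *dissimilarity measure* is any function $\mathrm D:X\times Y\to\mathbb R_{\ge0}$. We call the elements of $X$ points and those of $Y$ centers. Let $\mathcal D$ be a family of such measures, possibly a single one.

An instance consists of a measure $\mathrm D\in\mathcal D$, a finite set $P\subseteq X$ with weights $w_q>0$, a finite set $F\subseteq Y$, and an integer $k\le|F|$. We write
$$\mathrm D(q,C)=\min_{c\in C}\mathrm D(q,c),\qquad \mathrm D(P,C)=\sum_{q\in P}w_q\,\mathrm D(q,C),$$
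with $\mathrm D(q,\emptyset)=\infty$. The task is to minimize $\mathrm D(P,C)$ over $C\subseteq F$ with $|C|\le k$. The minimum is $opt_k(P,F)$. If $\mathrm D$ is a squared metric, this is the $k$-means problem.

The *input* is $k$ together with the cost matrix $M(q,c)=w_q\mathrm D(q,c)$, written with rational entries. Its length in bits is $N$. Since dissimilarities are real numbers, we allow rounding. For a constant $\kappa\ge1$ and $n=|P|+|F|$, each entry may be off by a factor between $\exp(-n^{-\kappa})$ and $\exp(n^{-\kappa})$. Approximation ratios refer to the matrix that is given. Our algorithm works for $\kappa=1$, hence also for exact rational inputs. Our lower bound holds for every $\kappa$.

### 1.3 Our results.

The first definition is Property 4.1 of [2], stated relative to a candidate set and with an arbitrary factor. Samples are drawn independently, with probabilities proportional to the weights.

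**Definition 1.1. (sampling ratio)** *The family $\mathcal D$ has the $\beta$-sampling property, for $\beta\ge1$, if there are constants $m_0,\tau$ such that the following holds. For every $\mathrm D\in\mathcal D$ and every finite nonempty $F$ there is a map $\Gamma$ from $m_0$-tuples of points to subsets of $F$ of size at most $\tau$, such that for every weighted set $P$ a sample $S$ of size $m_0$ satisfies*
$$\Pr\big[\exists c\in\Gamma(S):\ \mathrm D(P,c)\le\beta\,opt_1(P,F)\big]\ge\tfrac12 .$$
*The sampling ratio $\sigma(\mathcal D)$ is the infimum of these $\beta$.*

We do not require $\Gamma$ to be computable.

**Definition 1.2. (shattering ratio)** *Let $\lambda>1$. A finite set $Q$ of points is $\lambda$-shattered if there are thresholds $r_q>0$ and, for every $A\subseteq Q$, a center $c_A$ with*
$$\mathrm D(q,c_A)\le r_q\quad(q\in A),\qquad \mathrm D(q,c_A)\ge\lambda r_q\quad(q\in Q\setminus A).$$
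*The shattering ratio $\rho(\mathcal D)$ is the supremum of all $\lambda$ for which the measures in $\mathcal D$ have $\lambda$-shattered sets of unbounded size. It is $1$ if there is no such $\lambda$.*

Throughout, Gap-ETH means its version for randomized algorithms. Our main result is the following.

**Theorem 1.1.** *Let $\mathcal D$ be any family of dissimilarity measures with $\sigma(\mathcal D)<\infty$. Let $\epsilon>0$ and*
$$\alpha=1+\frac{\rho(\mathcal D)-1}{e}.$$

*a) There is an algorithm that with constant probability returns an $(\alpha+\epsilon)$-approximation for the $k$-median problem over $\mathcal D$ in time $2^{\mathrm{poly}(k)}N^{O(1)}$. The exponent of $N$ does not depend on $\epsilon$.*

*b) If $\rho(\mathcal D)>1$ and Gap-ETH holds, then no algorithm returns an $(\alpha-\epsilon)$-approximation with constant probability in time $f(k)N^{o(k)}$, for any function $f$.*

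The two ratios often coincide. We call $\mathcal D$ *regular* if for every $\eta>0$ there is an $H_\eta>0$ such that all measures in $\mathcal D$ satisfy
$$\mathrm D(q,c)\le(1+\eta)\,\mathrm D(q,c')+H_\eta\big(\mathrm D(p,c)+\mathrm D(p,c')\big)\tag{1.1}$$
for all $p,q,c,c'$. For fixed $z>0$, every family of $z$-th powers of metrics is regular. This follows from the triangle inequality and the bound $(x+y)^z\le(1+\eta)x^z+O_{\eta,z}(y^z)$.

**Theorem 1.2.** *Every family satisfies $\rho\le\sigma$. A regular family satisfies $\rho=\sigma<\infty$. Moreover, for a regular family and any $\beta>\rho$ and $\delta>0$, an optimal 1-median in $F$ of a sample of suitable constant size is a $\beta$-approximate 1-median of $P$ with probability at least $1-\delta$.*

So a sampling ratio $\sigma$ always leads to the ratio $1+(\sigma-1)/e+\epsilon$, where the analysis of [2, 11] gives $\sigma+\epsilon$. For regular families this is optimal.

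By an *approximation scheme* we mean a $(1+\epsilon)$-approximation in time $f(k,\epsilon)N^{O(1)}$ for every $\epsilon>0$.

**Corollary 1.1.** *Assume Gap-ETH. A family with $\sigma<\infty$ has an approximation scheme if and only if $\rho=1$. A regular family has one if and only if it has the $(1+\gamma)$-sampling property for every $\gamma>0$.*

### 1.4 New clustering algorithms.

Theorem 1.1 reduces the design of an optimal algorithm to the computation of $\rho$. We obtain the following values.

| Family | $\rho$ | Optimal ratio |
|---|---|---|
| Hadamard spaces, or spaces of phylogenetic trees | $\sqrt2$ | $1+(\sqrt2-1)/e\approx1.152$ |
| The same with squared distances | $2$ | $1+1/e\approx1.368$ |
| Metrics that embed into $L_p$ with distortion $\Lambda\le3$, for fixed $1\le p<\infty$ | $\Lambda$ | $1+(\Lambda-1)/e$ |
| All $\mathrm D$ with $\mathrm D'\le\mathrm D\le\Lambda\mathrm D'$ for a Mahalanobis distance $\mathrm D'$ | $\Lambda$ | $1+(\Lambda-1)/e$ |
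| Symmetric $\mathrm D$ with $\mathrm D(x,z)\le b(\mathrm D(x,y)+\mathrm D(y,z))$, for $b\ge1$ | $2b^2+b$ | $1+(2b^2+b-1)/e$ |

In the first two rows, the bounds for general metrics are about $1.736$ and $3.943$. In the third row the embedding need not be known. The last row with $b=1$ is the $k$-median result of [13].

### 1.5 Our techniques.

Fix $\lambda>\rho$ and suppose that dissimilarities are capped. If a center is as good as an optimal center on a small sample, then on average it is worse by a factor of at most about $\lambda$. Among such centers we round a fractional solution. The rounding closes a fraction $1-1/e$ of the gap between $\lambda\cdot opt$ and $opt$.

The difficulty lies in removing the caps. Without a triangle inequality, a solution of low capped cost can be arbitrarily bad on a few points. We show that the sampling property yields short lists of centers that *dominate* all other centers. We then interleave the rounding with the choice of dominating centers. The resulting solutions are pointwise within a constant factor of the optimal one, up to a small total error. This lets us learn suitable caps in a bounded number of rounds.

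For the lower bound we show that shattering at the extremal ratio forces all costs to be close to $1$ or $\rho$. Every instance of maximum coverage then occurs in the family.

### 1.6 Organization.

Section 2 proves Theorem 1.1(a), and Section 3 proves Theorem 1.1(b). Both use that $\rho\le\sigma$ is finite, which is proved independently in Lemma 4.1. Section 4 proves Theorem 1.2 and the entries of the table. Section 5 discusses the limits of the results.

## 2 Algorithm for dissimilarity measures of finite sampling ratio

### 2.1 Dominating centers.

We say that a center $c'$ *$K$-dominates* $c$ *at* $p$ if
$$\mathrm D(q,c')\le K\big(\mathrm D(q,c)+\mathrm D(p,c)\big)\qquad\text{for all }q\in P .$$

**Lemma 2.1.** *Let $\sigma(\mathcal D)<\infty$. There are constants $K,\tau\ge1$ such that from any input $M$ we can compute, in polynomial time, positive weights $w$ for which $\mathrm D(q,c):=M(q,c)/w_q$ has the following property. Given $p\in P$ and a nonempty $G\subseteq F$, we can compute in polynomial time a set $\mathrm{List}(G,p)\subseteq G$ of size at most $\tau$ such that every $c\in G$ is $K$-dominated at $p$ by one of its members.*

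*Proof.* Let $\beta,m_0,\tau$ be integers as in Definition 1.1, and put $K_0=4m_0\tau\beta$. We first consider the true measure behind $M$. We claim that for every $p$, in every set of $\tau+1$ centers one center $K_0$-dominates another at $p$.

Use these centers as the candidate set, let $\Gamma=\Gamma(p,\dots,p)$, and pick a candidate $c\notin\Gamma$. The set $\Gamma$ is nonempty, as the instance $\{p\}$ shows. Suppose that no $c'\in\Gamma$ dominates $c$. Then each $c'\in\Gamma$ has a point $q_{c'}$ with
$$a_{c'}:=\mathrm D(q_{c'},c')/K_0>\mathrm D(q_{c'},c)+\mathrm D(p,c).$$
Put weight $1/a_{c'}$ on each $q_{c'}$ and weight $4m_0\sum_{c'}1/a_{c'}$ on $p$. On this weighted set, $c$ costs less than $4m_0\tau$, while every member of $\Gamma$ costs at least $K_0$. A sample equals $(p,\dots,p)$ with probability at least $3/4$. This contradicts the sampling property and proves the claim.

Next we compute weights. Let $K_1=6K_0$. Call a vector $w$ of powers of two *feasible at* $p$ if the claim holds at $p$ for $M/w$ with the factor $K_1$. Rounding the true weights up to powers of two gives a vector $w^\circ$ that is feasible at every point. The factor $6$ pays for this rounding and for that of $M$. In terms of $M$, domination means
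$$w_p\big(M(q,c')-K_1M(q,c)\big)\le w_q\,K_1M(p,c)\qquad\text{for all }q .$$
Each of these inequalities either does not depend on $w$, or compares $w_p/w_q$ with a number in $[2^{-b},2^b]$, where $b=N^{O(1)}$. So any ratio above $2^{b+1}$ between consecutive weights in sorted order can be shrunk to $2^{b+1}$. After scaling we may assume $2^{-n(b+1)}\le w^\circ\le1$.

Start with $w\equiv1$, and halve $w_p$ whenever $w$ is not feasible at $p$. Feasibility can be tested in polynomial time because $\tau$ is constant. If $w\ge w^\circ$ and $w_p=w_p^\circ$, then $w$ is feasible at $p$. Hence $w\ge w^\circ$ holds throughout. After at most $n^2(b+1)$ steps, $w$ is feasible at every point.

Finally, consider the digraph of $K_1$-domination at $p$ on $G$. Every digraph has an independent set from which each vertex can be reached in at most two steps, and such a set can be found in polynomial time [12]. Let $\mathrm{List}(G,p)$ be this set. By feasibility it has at most $\tau$ elements. Two steps of $K_1$-domination give $K$-domination with $K=3K_1^2$. □

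### 2.2 Sampling above the shattering ratio.

In this subsection $\lambda>1$, and the centers in $F$ do not $\lambda$-shatter any subset of $P$ with more than $d$ points. Given *caps* $u:P\to(0,\infty]$, define
$$f_c(q)=\min\{1,\ \mathrm D(q,c)/u(q)\}.$$
Let $\theta\le\frac12$ be the inverse of a positive integer. The proof of the next lemma follows the disambiguation argument of [4].

**Lemma 2.2.** *For every nonempty $Q\subseteq P$ there is a partition of $F$ into at most $2^{d\log_2^2(|Q|/\theta)}$ groups such that $f_c(q)\le\lambda(f_{c'}(q)+\theta)$ for all $q\in Q$ and all $c,c'$ in the same group.*

*Proof.* An *item* is a pair $(q,t)$ with $q\in Q$ and $t\in\{\theta,2\theta,\dots,1-\theta\}$. The number $I$ of items satisfies $I+1\le|Q|/\theta$. A center $c$ is *low* at $(q,t)$ if $f_c(q)\le t$, and *high* if $f_c(q)\ge\lambda t$. A set $G\subseteq F$ *shatters* a set of items if its members realize every pattern of low and high on these items. Let $\Phi(G)$ count the item sets that $G$ shatters, including the empty set.

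The items of a shattered set have distinct points, and these points are $\lambda$-shattered with thresholds $t\,u(q)$. Hence $\Phi(F)\le(I+1)^d$.

Suppose that at some item $G$ has a nonempty low part $G_0$ and a nonempty high part $G_1$. No set shattered by $G_0$ or $G_1$ contains this item. A set shattered by both remains shattered by $G$ when the item is added. Thus $\Phi(G_0)+\Phi(G_1)\le\Phi(G)$. Choose $i$ with $\Phi(G_i)\le\Phi(G)/2$, and split $G$ into the *light* child $G_i$ and the child $G\setminus G_i$. Neither child has both a low and a high member at this item.

Starting from $F$, split as long as possible. A path from the root has at most $I$ steps, and at most $\log_2\Phi(F)$ of them are light. A leaf is determined by the positions of its light steps. So there are at most $(I+1)^{\log_2\Phi(F)}$ leaves, and we take them as the groups.

Let $c,c'$ lie in one leaf, and let $t$ be the least multiple of $\theta$ greater than $f_{c'}(q)$. If $t\ge1$, the asserted inequality is trivial. Otherwise $c'$ is low at $(q,t)$, so $c$ is not high there. □

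For a distribution $\mu$ on $P$ we write $\mathrm E$ for the expectation and $\mathrm E_S$ for the average over a sample $S$. We write $x_+=\max\{x,0\}$.

**Lemma 2.3.** *There is an $m$, polynomial in $d$, $1/\theta$ and $\log(1/\delta)$, such that the following holds for every $\mu$ and every $g:P\to[0,1]$. With probability at least $1-\delta$, a sample $S$ of at least $m$ points satisfies*
$$\mathrm E\,(f_c-\lambda g)_+\le\lambda\,\mathrm E_S(f_c-g)_++3\lambda\theta\qquad\text{for all }c\in F.$$

*Proof.* Let $|S|=m\ge\theta^{-2}$, and draw a second sample $S'$ of the same size. If $c$ violates the inequality for $S$, then by Chebyshev's inequality, with probability at least $1/2$,
$$\mathrm E_{S'}(f_c-\lambda g)_+>\lambda\,\mathrm E_S(f_c-g)_++2\lambda\theta.\tag{2.1}$$
Pair the $i$-th points of $S$ and $S'$, and condition on the unordered pairs. Apply Lemma 2.2 to the sampled points. For a group $G$ let $\varphi_G=(\min_{c'\in G}f_{c'}-g)_+$. On the sampled points, every $c\in G$ satisfies
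$$\varphi_G\le(f_c-g)_+\qquad\text{and}\qquad(f_c-\lambda g)_+\le\lambda\varphi_G+\lambda\theta .$$
So (2.1) implies $\mathrm E_{S'}\varphi_G-\mathrm E_S\varphi_G>\theta$ for some group. The orders within the pairs are independent and uniform. By Hoeffding's inequality and the union bound, the failure probability is at most
$$2\cdot2^{d\log_2^2(2m/\theta)}e^{-m\theta^2/2}.$$
This is at most $\delta$ once $m$ exceeds a polynomial bound. □

### 2.3 The algorithm.

For the rest of Section 2 we use the weights and the measure given by Lemma 2.1. Scaling rows does not affect shattering, so the bound $d$ is the same as for $M$. The algorithm receives a number $V>0$, which is meant to be an upper bound on the optimal cost. For $0<\epsilon<1$ put
$$R=\Big\lceil\frac{4K}{\epsilon}\Big\rceil,\qquad \frac1\theta=\Big\lceil\frac{30k\lambda K}{\epsilon}\Big\rceil,\qquad \zeta=\frac{\epsilon}{2k},\qquad L=2K+2k+1 .$$
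Let $m$ be the sample size of Lemma 2.3 for $\delta=1/(2k)$.

The algorithm maintains finite caps $u$. Let $|u|=\sum_qw_qu(q)$ and $\mu(q)=w_qu(q)/|u|$. Equip $\Omega=P\times(0,1)$ with the product of $\mu$ and Lebesgue measure, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\Omega)$. A center $c$ is represented by the function
$$x_c(q,t)=\mathbf 1[f_c(q)\le t].$$
With $f_C=\min_{c\in C}f_c$, the capped cost of $C$ is
$$\sum_qw_q\min\{\mathrm D(q,C),u(q)\}=|u|\cdot\mathrm Ef_C=|u|\int_\Omega\prod_{c\in C}(1-x_c).\tag{2.2}$$

We also need the *truncated distribution* of a set $C$. If $\mathrm D(P,C)\le LV$, let $s=\infty$. Otherwise choose $s$ with $\sum_qw_q\min\{\mathrm D(q,C),s\}=LV$. The *mass* of a point $q$ is $w_q\min\{\mathrm D(q,C),s\}$. The truncated distribution picks a point with probability proportional to its mass, and picks any point if all masses vanish.

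Each round of the algorithm has three phases.

1. The *filtering phase* finds, for each optimal center, a set $G_j$ of centers that are almost as good on a sample.
2. The *selection phase* starts from fractional centers $y_j$ in the convex hulls of these sets and replaces them by actual centers one at a time. Before each replacement it tests whether the optimal center would itself be an acceptable replacement. If so, it picks an acceptable center that dominates the optimal one. If not, it shrinks $G_j$ and starts the phase again.
3. The *raising phase* increases the caps that the solution exceeds.

The optimal centers are unknown, so the outcomes of the tests are guessed. In Figure 1, "guess" means "choose uniformly at random".

```
CLUSTER(V):
  u(q) ← V / Σ_p w_p for all q ∈ P
  repeat R times
      /* filtering phase */
      draw a sample S of size m from μ
      for j = 1,…,k do
          guess a_j(q) ∈ {0, θ, 2θ, …, 1} for each q ∈ S
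          G_j ← {c ∈ F : f_c(q) ≤ a_j(q) for all q ∈ S}
      /* selection phase */
  (*) for j = 1,…,k do
          y_j ← the shortest vector in conv{x_c : c ∈ G_j};  z_j ← y_j
      for j = 1,…,k do TEST(j, 1[y_1 + … + y_k < 1])
      C ← ∅;  mark all indices 1,…,k as open
      while some index is open do
          guess an open index j
          G ← TEST(j, −Π_{i≠j} (1 − z_i))
          draw p from the truncated distribution of C
          guess c ∈ List(G, p)
          C ← C ∪ {c};  z_j ← x_c;  mark j as closed
      record C
      /* raising phase */
      u(q) ← max{u(q), D(q,C)} for all q ∈ P
  return the cheapest recorded set

TEST(j, h):
  G⁺ ← {c ∈ G_j : ⟨h, x_c − y_j⟩ > θ}
  guess one of the following:
      (i)  G_j ← G⁺ and jump to (*)
      (ii) return G_j \ G⁺
```

*Figure 1: The clustering algorithm. A run is abandoned if it meets an empty set $G_j$ or $G$, or if it jumps more than $k/\theta^2$ times in one round.*

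All functions on $\Omega$ that occur are step functions with breakpoints among the values $f_c(q)$. Each $y_j$ is computed from $G_j$ by convex quadratic programming, which takes polynomial time [20]. So one run takes time polynomial in $N$, $d$ and $1/\epsilon$.

### 2.4 Comparison with [2] and [13].

The analysis in [2] bounds the total cost of centers that are found one at a time. We also find centers one at a time, but we need a bound for almost every individual point. The truncated distribution takes the place of the pruning phase of [2, 22]. Distributions of this form have been used for clustering with outliers [7].

From [13] we take the idea of confining each center to a set of safe choices and then gaining a factor $1-1/e$. There the sets come from a coreset and the triangle inequality, which produces the factor $3$. Here they come from Lemma 2.3, which produces the factor $\lambda$, but only for capped costs. For this reason we do not use a general algorithm for submodular maximization. Our rounding must keep the optimal center among the acceptable choices at every step, so that Lemma 2.1 applies. The tests ensure this. Their number is bounded by a norm increment argument of the kind used in [6, 16].

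### 2.5 Analysis.

**Theorem 2.1.** *Let $opt_k(P,F)\le V$ and $\alpha_\lambda=1+(\lambda-1)/e$. For fixed $K,\tau,\lambda$, algorithm* Cluster *returns a set of cost at most $(\alpha_\lambda+2\epsilon)V$ with probability at least $2^{-\mathrm{poly}(k,d,1/\epsilon)}$.*

*Proof of Theorem 2.1.* Fix an optimal solution $C^*=\{c_1^*,\dots,c_k^*\}$ with clusters $P_1,\dots,P_k$, and let $\mathrm D^*(q)=\mathrm D(q,C^*)$. Define the *excess* of $C$ on $Q\subseteq P$ by
$$\mathrm{ex}(Q,C)=\sum_{q\in Q}w_q\big(\mathrm D(q,C)-2K\,\mathrm D^*(q)\big)_+ .$$
Adding centers to $C$ does not increase the excess.

**Claim 2.1.** *Suppose that $\mathrm{ex}(P_i,C)\le\zeta V$ for all closed indices $i$, and that some index is open. Then there is an open index $j$ such that, with probability at least $\zeta/(2KL)$, a point $p$ from the truncated distribution has the following property. Every $c$ that $K$-dominates $c_j^*$ at $p$ satisfies $\mathrm{ex}(P_j,C\cup\{c\})\le\zeta V$.*

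*Proof.* If $s=\infty$, take any open $j$. We may assume that $P_j$ has mass more than $\zeta V$, since otherwise every $p$ has the property. If $s<\infty$, the closed clusters have total mass at most $2KV+k\zeta V\le(2K+1)V$. By the choice of $L$, there is an open $j$ for which $P_j$ has mass at least $2V$.

Sort $P_j$ by increasing $\mathrm D^*$. Call $p\in P_j$ *early* if the points before it have total mass at most $\zeta V/(2K)$. The early points have total mass more than $\zeta V/(2K)$. So an early point is drawn with the stated probability.

Let $p$ be early and let $c$ dominate $c_j^*$ at $p$. A point $q\in P_j$ that is not before $p$ satisfies
$$\mathrm D(q,c)\le K\big(\mathrm D^*(q)+\mathrm D^*(p)\big)\le2K\,\mathrm D^*(q),$$
so it has no excess.

Next, $\mathrm D^*(p)\le s$. This is trivial for $s=\infty$. For $s<\infty$, the points of $P_j$ that are not before $p$ have mass at least $V$, and hence weight at least $V/s$. Their optimal cost is at least $\mathrm D^*(p)V/s$ and at most $V$.

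Consequently each $q$ before $p$ satisfies
$$\mathrm D(q,C\cup\{c\})\le\min\{\mathrm D(q,C),2Ks\}\le2K\min\{\mathrm D(q,C),s\}.$$
These points contribute at most $2K\cdot\zeta V/(2K)=\zeta V$ to the excess. □

We call a run *correct* if all its random choices are as follows.

- Each sample $S$ satisfies the conclusion of Lemma 2.3 for the $k$ functions $g=f_{c_j^*}$.
- Each $a_j(q)$ is $f_{c_j^*}(q)$ rounded up to a multiple of $\theta$.
- Each test takes option (i) exactly when $c_j^*\in G^+$.
- In the while loop, $j$ and $p$ are as in Claim 2.1, and $c$ $K$-dominates $c_j^*$ at $p$.

In a correct run we always have $c_j^*\in G_j$ and $c_j^*\in G$. So no empty set occurs, and $\mathrm{List}(G,p)$ contains a suitable $c$. The hypothesis of Claim 2.1 is maintained by induction. Thus every recorded set satisfies
$$\mathrm{ex}(P,C)\le k\zeta V=\epsilon V/2.\tag{2.3}$$
Every $c\in G_j$ has $f_c\le f_{c_j^*}+\theta$ on $S$. By Lemma 2.3,
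$$\mathrm E\,(f_c-\lambda f_{c_j^*})_+\le4\lambda\theta\qquad\text{for all }c\in G_j.\tag{2.4}$$

**Claim 2.2.** *A correct run jumps at most $k/\theta^2$ times in each round.*

*Proof.* Suppose a test replaces $G_j$ by $G^+$, and let $y_j'$ be the new shortest vector. Then $\langle h,y_j'-y_j\rangle>\theta$. Since $|h|\le1$, this gives $\|y_j'-y_j\|>\theta$. The vector $y_j'$ lies in the old convex hull, in which $y_j$ is shortest. Hence
$$\|y_j'\|^2\ge\|y_j\|^2+\|y_j'-y_j\|^2>\|y_j\|^2+\theta^2 .$$
All norms are at most $1$, so each index causes at most $1/\theta^2$ jumps. □

**Claim 2.3.** *In a correct run, every recorded set satisfies $\mathrm Ef_C\le\alpha_\lambda\,\mathrm Ef_{C^*}+6k\lambda\theta$ for the caps of its round.*

*Proof.* Consider the last pass through the selection phase of the round, in which all tests take option (ii). Let $y=\sum_jy_j$ and $h=\mathbf 1[y<1]$. The first $k$ tests show that $\langle h,x_{c_j^*}-y_j\rangle\le\theta$ for all $j$. We have $1-\sum_jx_{c_j^*}\le\prod_j(1-x_{c_j^*})$. With (2.2) this gives
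$$\int_\Omega(1-y)_+=\langle h,1-y\rangle\le\Big\langle h,1-\sum_jx_{c_j^*}\Big\rangle+k\theta\le\mathrm Ef_{C^*}+k\theta.\tag{2.5}$$

We bound $\int_\Omega\prod_j(1-y_j)$ on two regions. The region $t<\lambda f_{C^*}(q)$ has measure at most $\lambda\,\mathrm Ef_{C^*}$. There we use
$$\prod_j(1-y_j)\le e^{-y}\le\frac1e+\Big(1-\frac1e\Big)(1-y)_+ .$$
By (2.5), this region contributes at most $\alpha_\lambda\,\mathrm Ef_{C^*}+k\theta$.

On the remaining region, for $q\in P_j$, we bound the product by $1-y_j$. The integral of $1-x_c(q,t)$ over $t\ge\lambda f_{c_j^*}(q)$ equals $(f_c(q)-\lambda f_{c_j^*}(q))_+$. Since $y_j$ is a convex combination of functions $x_c$ with $c\in G_j$, inequality (2.4) shows that this region contributes at most $4k\lambda\theta$.

Finally, replacing $z_j=y_j$ by $x_c$ increases $\int_\Omega\prod_i(1-z_i)$ by
$$\Big\langle-\prod_{i\ne j}(1-z_i),\ x_c-y_j\Big\rangle .$$
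This is at most $\theta$, because $c\notin G^+$. After $k$ replacements the integral equals $\mathrm Ef_C$. The errors add up to at most $6k\lambda\theta$. □

*Proof of Theorem 2.1 (continued).* Consider a correct run. Let $C_i$ be the set recorded in round $i$, and let $u_i$ be the caps after that round. The initial caps satisfy $|u_0|=V$. For every point $q$,
$$u_i(q)\le u_0(q)+2K\,\mathrm D^*(q)+\sum_{l\le i}\big(\mathrm D(q,C_l)-2K\,\mathrm D^*(q)\big)_+ .$$
So (2.3) gives $|u_i|\le(1+2K+i\epsilon/2)V$. In particular, $|u_i|\le5KV$ for $i<R$, and
$$|u_R|-|u_0|\le(2K+R\epsilon/2)V\le R\epsilon V .$$
Hence some round $i$ has $|u_i|-|u_{i-1}|\le\epsilon V$. This difference is exactly the cost of $C_i$ minus its capped cost. By (2.2) and Claim 2.3,
$$\mathrm D(P,C_i)\le\alpha_\lambda V+6k\lambda\theta\cdot5KV+\epsilon V\le(\alpha_\lambda+2\epsilon)V .$$

By Claim 2.2, a correct run is not abandoned and makes $\mathrm{poly}(k,d,1/\epsilon)$ random choices. Given that the earlier choices are correct, each choice is correct with probability at least
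$$\min\Big\{\frac12,\ \frac{\theta}{1+\theta},\ \frac1k,\ \frac{\zeta}{2KL},\ \frac1\tau\Big\}.$$
The theorem follows. □

*Proof of Theorem 1.1(a).* Choose $\rho<\lambda'<\lambda$ with $\lambda$ close to $\rho$. For large $n$, a set that is $\lambda$-shattered in the rounded matrix is $\lambda'$-shattered by the true measure. So there is a constant $d$ that is valid for all inputs.

We may assume that $M$ has a positive entry. Let $v$ be the smallest one. We try the values $V=(1+\epsilon)^iv/(\lambda+3)$, for $i=0,1,\dots$, until $V$ exceeds the sum of all entries. For each value we run Cluster $2^{\mathrm{poly}(k,d,1/\epsilon)}$ times, and we return the best solution found.

If the optimum is zero, the first value of $V$ yields a cost below $v$, hence cost zero. Otherwise some $V$ lies between the optimum and $1+\epsilon$ times the optimum. This value yields the ratio $(\alpha_\lambda+2\epsilon)(1+\epsilon)$. Rescaling $\epsilon$ completes the proof. □

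## 3 Lower bound for every family of dissimilarity measures

In this section $1<\rho<\infty$.

### 3.1 Instances with two values.

Shattering gives only one-sided bounds on the costs. A reduction has to write the costs down, so it needs bounds from both sides.

**Lemma 3.1.** *For all $t\in\mathbb N$ and $\eta>0$, some measure in $\mathcal D$ has a weighted set $Q$ of $t$ points and centers $c_A$, $A\subseteq Q$, such that, up to a factor between $e^{-\eta}$ and $e^\eta$,*
$$w_q\mathrm D(q,c_A)=\begin{cases}1&q\in A,\\ \rho&q\notin A.\end{cases}$$

*Proof.* Let $1<\lambda<\rho<\lambda'$ and $\theta<1/(2\lambda')$. Take a $\lambda$-shattered set $Q_0$ of large size $T$, and put $w_q=1/r_q$. Apply Lemma 2.2 to its $2^T$ centers, with the ratio $\lambda'$ and the caps $u(q)=2\lambda'r_q$. Since $\lambda'>\rho$, the parameter $d$ does not depend on $T$.

Some group contains $2^{T-O(\log^2T)}$ of the centers $c_A$. For large $T$ this exceeds $\sum_{i<t}\binom Ti$. By the Sauer–Shelah lemma, the corresponding sets $A$ induce all subsets of some $Q\subseteq Q_0$ of size $t$.

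Fix $q\in Q$. Let $a$ and $b$ be the least and the greatest value of $w_q\mathrm D(q,c)$ in the group. Then $a\le1$ and $b\ge\lambda$. By Lemma 2.2, all members of the group satisfy $f_c(q)\le\frac12+\lambda'\theta<1$. So the cap is not reached, and $b\le\lambda'(a+2\lambda'\theta)$. Therefore the cost $w_q\mathrm D(q,c_A)$ of a member of the group lies in
$$[\lambda/\lambda'-2\lambda'\theta,\ 1]\ \text{ if }q\in A,\qquad[\lambda,\ \lambda'(1+2\lambda'\theta)]\ \text{ if }q\notin A.$$
It remains to choose $\lambda,\lambda'$ close to $\rho$ and $\theta$ small. □

### 3.2 The reduction.

We use the following result of Manurangsi [24, Corollary 2].

**Proposition 3.1.** *Assume Gap-ETH and let $\epsilon'>0$. For no function $f$ is there an $f(k)N^{o(k)}$ time algorithm that, given a set system of size $N$ in which some $k$ sets cover the universe, finds $k$ sets that cover a fraction $1-1/e+\epsilon'$ of it.*

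*Proof of Theorem 1.1(b).* Suppose there is such an $(\alpha-\epsilon)$-approximation algorithm. Take a set system as in Proposition 3.1, without repeated sets. Let $n$ be the number of elements plus the number of sets. We may assume that $n$ is large.

For a number $\tilde\rho$, form the matrix with a row for each element and a column for each set. An entry is $1$ if the element lies in the set, and $\tilde\rho$ otherwise. By Lemma 3.1 with $\eta=n^{-\kappa}/2$, this matrix is an input over $\mathcal D$ whenever $|\tilde\rho-\rho|\le n^{-\kappa}/4$.

We do not assume that $\rho$ is computable. We run the algorithm, cut off at its time bound, for all multiples $\tilde\rho$ of $1/\lceil4n^{\kappa}\rceil$ in $[1,\lceil\rho\rceil]$. We keep the $k$ sets that cover the most elements.

For a suitable $\tilde\rho$, the optimal cost is the number of elements. With constant probability, the fraction $x$ of elements that the algorithm leaves uncovered then satisfies
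$$1+x(\tilde\rho-1)\le1+\frac{\rho-1}{e}-\epsilon .$$
For large $n$ this gives $x\le1/e-\epsilon/(2(\rho-1))$, contradicting Proposition 3.1. □

### 3.3 Equal weights and complete distance matrices.

For regular families the lower bound does not depend on weights, and for metrics it does not depend on hiding distances.

**Lemma 3.2.** *If $\mathcal D$ is regular and $1<\lambda<\rho$, there are arbitrarily large $\lambda$-shattered sets whose thresholds are all equal.*

*Proof.* Take a large $\lambda'$-shattered set with $\lambda<\lambda'<\rho$, and let $p$ have the least threshold. For $q\ne p$, apply (1.1) with $c=c_{\{p\}}$, $c'=c_{\{p,q\}}$ and $\eta=(\lambda'-1)/2$. This gives $\lambda'r_q\le(1+\eta)r_q+2H_\eta r_p$, so $r_q/r_p$ is bounded by a constant. A constant fraction of the points therefore have thresholds within a factor $\lambda'/\lambda$ of each other. The largest of these thresholds serves for all of them. □

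**Corollary 3.1.** *For regular families, Theorem 1.1(b) holds for instances with equal weights. For families of $z$-th powers of metrics, it holds even if the input also contains the dissimilarities within $P$ and within $F$, with the same scaling and precision.*

*Proof.* For the first statement, start the proof of Lemma 3.1 with a set from Lemma 3.2.

For the second, scale the common threshold to $1$. Any two of the points, and any two of the centers, have a third object at dissimilarity about $1$ from one and about $\rho$ from the other. By the triangle inequality, their own dissimilarity lies in a fixed compact subinterval of $(0,\infty)$. So coloring these pairs by $\lfloor\ln\mathrm D/\eta\rfloor$ uses a number of colors that does not depend on $t$.

By Ramsey's theorem we may assume that all pairs of points have one color. Every incidence pattern with distinct columns still occurs. In particular, we can find a large set of centers such that each of its subsets is the set of near centers for many points. We apply Ramsey's theorem again, now to these centers.

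We conclude that every set system occurs with all dissimilarities within $P$ close to one number, and all those within $F$ close to a second number. The reduction enumerates these two numbers together with $\tilde\rho$. □

## 4 The shattering ratio for large classes of dissimilarity measures

### 4.1 Shattering and sampling.

The next two lemmas prove Theorem 1.2.

**Lemma 4.1.** *Every family satisfies $\rho\le\sigma$.*

*Proof.* Assume the $\beta$-sampling property with constants $m_0,\tau$. Let $1<\lambda<\rho$ and $0<\eta<1$, and fix an integer $b$ with $b^\eta\ge4$. Take a $\lambda$-shattered set of size $lb$, with weights $1/r_q$, and identify it with $[l]\times[b]$. Let $F$ consist of the centers $c_A$ for which $A$ is the graph of a function $[l]\to[b]$.

At most $\tau(lb)^{m_0}$ centers $c_B$ occur in the lists of samples from this set. A random graph $A$ shares at least $\eta l$ points with a given graph $B$ with probability at most $2^lb^{-\eta l}\le2^{-l}$. So for large $l$, some $A$ shares fewer than $\eta l$ points with every listed $B$. On the instance $P=A$, the center $c_A$ costs at most $l$, and every listed center costs at least $\lambda(1-\eta)l$. Hence $\beta\ge\lambda(1-\eta)$. □

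**Lemma 4.2.** *Let $\mathcal D$ be regular. Then $\rho<\infty$. For all $\beta>\rho$ and $\delta>0$ there is an $m$ such that, with probability at least $1-\delta$, every optimal 1-median in $F$ of a sample of size $m$ costs at most $\beta\,opt_1(P,F)$.*

*Proof.* If $\{p,q\}$ is $\lambda$-shattered and $r_p\le r_q$, then (1.1) with $c=c_{\{p\}}$ and $c'=c_{\{p,q\}}$ gives $\lambda\le2+2H_1$. So $\rho$ is finite.

Let $c^*$ be optimal for $P$ and $\hat c$ optimal for the sample $S$. Put $a=\mathrm D(\cdot,c^*)$ and $\hat a=\mathrm D(\cdot,\hat c)$. If $\mathrm Ea=0$, then $a$ and $\hat a$ vanish at a sample point, and (1.1) gives $\mathrm E\hat a=0$. So we may scale to $\mathrm Ea=1$. Fix $\lambda>\rho$ and $\gamma>0$, and set
$$\eta=\min\Big\{\lambda-1,\frac{\gamma\delta}4\Big\},\qquad H=\frac{8H_\eta}\delta,\qquad T=\frac{4H}{\gamma\delta},\qquad U=(1+\eta)T+H .$$
Let $\chi=\mathbf 1[a\le T]$ and $\bar\chi=1-\chi$, so that $\mathrm E\bar\chi\le1/T$. For a large constant $m$, each of the following statements fails with probability at most $\delta/4$.

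1. $\mathrm E_Sa\le4/\delta$.
2. $\mathrm E_S\bar\chi\le4/(\delta T)$.
3. $\mathrm E_S[a\chi]\le\mathrm E[a\chi]+\gamma$.
4. $\mathrm E[\min\{\mathrm D(\cdot,c),U\}\chi]\le\lambda\,\mathrm E_S[\mathrm D(\cdot,c)\chi]+\gamma$ for all $c\in F$.

The first two follow from Markov's inequality and the third from Hoeffding's. The fourth is Lemma 2.3 with $g=0$ and $\theta\le\gamma/(3\lambda U)$, where the cap is $U$ if $\chi=1$ and $\infty$ otherwise.

Assume all four. Since $\mathrm E_S\hat a\le\mathrm E_Sa$, some sample point $p$ has $a(p)+\hat a(p)\le8/\delta$. By (1.1), everywhere on $P$,
$$\hat a\le(1+\eta)a+H\qquad\text{and}\qquad a\le(1+\eta)\hat a+H .$$
In particular, $\hat a\le U$ wherever $\chi=1$. The optimality of $\hat c$ on $S$ gives
$$\mathrm E_S[\hat a\chi]\le\mathrm E_S[a\chi]+\mathrm E_S[(a-\hat a)\bar\chi]\le\mathrm E_S[a\chi]+\eta\,\mathrm E_S\hat a+H\,\mathrm E_S\bar\chi\le\mathrm E[a\chi]+3\gamma .$$
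We also have $\mathrm E[\hat a\bar\chi]\le\lambda\,\mathrm E[a\bar\chi]+H/T$. Together with statement 4, this yields $\mathrm E\hat a\le\lambda+3\lambda\gamma+2\gamma$. This is at most $\beta$ for suitable $\lambda$ and $\gamma$. □

### 4.2 Spaces of nonpositive curvature.

A *Hadamard space* is a complete geodesic metric space in which every geodesic $(x_s)_{0\le s\le1}$ and every point $p$ satisfy
$$\mathrm D(p,x_s)^2\le(1-s)\,\mathrm D(p,x_0)^2+s\,\mathrm D(p,x_1)^2-s(1-s)\,\mathrm D(x_0,x_1)^2$$
(see [10]). The spaces of phylogenetic trees of Billera, Holmes and Vogtmann [8] are examples.

**Lemma 4.3.** *The family of Hadamard spaces and the family of phylogenetic tree spaces both have $\rho=\sqrt2$.*

*Proof.* For the upper bound, by Lemma 3.2 and scaling, it suffices to consider a $\lambda$-shattered set $\{p_1,\dots,p_t\}$ with all thresholds equal to $1$. Let $A_i=\{p_1,\dots,p_i\}$. The function $\psi_i(x)=\max_{p\in A_i}\mathrm D(p,x)^2$ inherits the inequality above. Hence it has a minimizer $o_i$, and with $R_i^2=\psi_i(o_i)$ we have
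$$\psi_i(x)\ge R_i^2+\mathrm D(x,o_i)^2\qquad\text{for all }x.\tag{4.1}$$
The $R_i$ are nondecreasing and at most $1$. So some $i<t$ has $R_{i+1}^2-R_i^2\le\eta^2$, where $\eta=(t-1)^{-1/2}$. Then $R_{i+1}\le R_i+\eta$. From (4.1) we get $\mathrm D(o_{i+1},o_i)\le\eta$ and $\mathrm D(o_i,c_{A_i})^2\le1-R_i^2$. Thus
$$\lambda\le\mathrm D(p_{i+1},c_{A_i})\le R_i+2\eta+\sqrt{1-R_i^2}\le\sqrt2+2\eta .$$
Letting $t$ grow gives $\rho\le\sqrt2$.

For the lower bound we use trees with a single interior edge, of length $1$. Such a tree is given by a split of the leaves. In tree space, two distinct trees of this kind are at distance $\sqrt2$ if their splits are compatible, and at distance $2$ otherwise [8].

Take leaves $a_1,b_1,\dots,a_t,b_t$ and $\ell_1,\ell_2,\ell_3$. Let $p_i$ split off $\{a_i,b_i\}$. For $A\subseteq[t]$, let $c_A$ split off $\{\ell_1,\ell_2\}\cup\{a_i:i\notin A\}$. These two splits are compatible exactly when $i\in A$. So the $p_i$ are $\sqrt2$-shattered. □

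These trees have linear size, so here the lower bound also holds when the input is a list of trees. Raising all measures to the power $z$ replaces $\rho$ by $\rho^z$. This gives the value $2$ for $k$-means.

### 4.3 Measures close to $L_p$ metrics and Mahalanobis distances.

**Lemma 4.4.** *For $1\le p<\infty$, the metric of $L_p$ has $\rho=1$.*

*Proof.* Otherwise Lemma 3.2 gives a $\lambda>1$ and arbitrarily long sequences with $\|q_i-c_j\|\le1$ for $i\le j$ and $\|q_i-c_j\|\ge\lambda$ for $i>j$. After translating $q_1$ to the origin, they lie in the ball of radius $2$. An ultrapower of $L_p$ is again an $L_p$-space, and it contains infinite bounded sequences with the same property.

Krivine and Maurey [21] proved that bounded sequences in an $L_p$-space satisfy $\lim_i\lim_j\|q_i-c_j\|=\lim_j\lim_i\|q_i-c_j\|$, with limits along free ultrafilters. Here the left side is at most $1$ and the right side is at least $\lambda$, a contradiction. □

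Suppose that every $\mathrm D\in\mathcal D$ satisfies $\mathrm D'\le\mathrm D\le\Lambda\mathrm D'$ for some $\mathrm D'\in\mathcal D'$. The definitions give $\sigma(\mathcal D)\le\Lambda\sigma(\mathcal D')$ and $\rho(\mathcal D)\le\Lambda\rho(\mathcal D')$. A Mahalanobis distance is a squared Euclidean distance after a linear change of coordinates. So Lemma 4.4 and Theorem 1.2 show that $\sigma<\infty$ and $\rho\le\Lambda$ in the third and fourth rows of the table.

To see that $\rho\ge\Lambda$, let $\mathrm D_{x,y}$ be the following symmetric measure on $t$ points $p_i$ and $2^t$ centers $c_A$. The dissimilarity of $p_i$ and $c_A$ is $1$ if $i\in A$ and $x$ otherwise. Two distinct objects on the same side have dissimilarity $y$. For $x>1$ the points are $x$-shattered.

For $\Lambda\le3$, the measure $\mathrm D_{\Lambda,\min\{\Lambda,2\}}$ is a metric with distances in $[1,\Lambda]$. So it embeds into an equilateral subset of $L_p$ with distortion $\Lambda$. For any $\Lambda$, the measure $\mathrm D_{\Lambda,1}$ is within a factor $\Lambda$ of the squared distances between the vertices of a regular simplex.

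The condition in the fourth row is the similarity condition of [2, Lemma 3.4]. For Bregman divergences it leads to an approximation scheme in [2]. The table shows that, with candidate centers, similarity alone is not enough.

### 4.4 Relaxed triangle inequalities.

**Lemma 4.5.** *For $b\ge1$, the family of symmetric measures with $\mathrm D(x,z)\le b(\mathrm D(x,y)+\mathrm D(y,z))$ has $\sigma<\infty$ and $\rho=2b^2+b$.*

*Proof.* Two applications of the inequality give
$$\mathrm D(q,c)\le b\,\mathrm D(q,c')+b^2\big(\mathrm D(p,c)+\mathrm D(p,c')\big).\tag{4.2}$$
By (4.2) and Markov's inequality, the candidate nearest to a single sample point is a $(b+4b^2)$-approximate 1-median with probability at least $1/2$.

If $\{p,q\}$ is $\lambda$-shattered and $r_p\le r_q$, then (4.2) with $c=c_{\{p\}}$ and $c'=c_{\{p,q\}}$ gives $\lambda\le b+2b^2$. Conversely, the measure $\mathrm D_{2b^2+b,\,2b}$ belongs to the family for every $t$. □

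## 5 Discussion

The hypothesis $\sigma<\infty$ cannot be dropped from Theorem 1.1. In the plane, let $\mathrm D(q,c)$ be $0$ if $q$ lies in the axis-parallel unit square around $c$, and $1$ otherwise. Squares have bounded VC dimension, so $\rho=1$. Yet an approximation within any factor decides whether $k$ unit squares cover $P$, which is W[1]-hard [25]. A classification of all families with $\sigma=\infty$ would have to include the parameterized complexity of set cover in every hereditary class of set systems.

For families that are not regular, the condition $\sigma=1$ is not necessary for an approximation scheme. Let $X=\{0,1,2,\dots\}$ and $Y=\{1,2,\dots\}$. Put $\mathrm D(0,j)=0$, $\mathrm D(j,j)=1$, and $\mathrm D(i,j)=2$ otherwise. No two points are shattered, so $\rho=1$. Every center is a $2$-approximate 1-median. No better factor can be reached by sampling, because a heavy point $0$ hides a light point $i$ from the sample. So $\sigma=2$, and Theorem 1.1 still gives an approximation scheme.

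Our lower bound uses the freedom to choose the candidate set, and in general it assumes that the input is a matrix. In [2] all elements of the ground set are admissible centers. We do not classify that version of the problem. It remains open whether its approximation threshold is also determined by a single parameter of the measure.
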